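\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sn}{\widehat{\bm S}_n}
\newcommand{\So}{\bm S_n^{*}}
\newcommand{\Zh}{\widehat{\bm Z}}
\newcommand{\zh}{\widehat{\bm z}}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bY}{\bm Y}
\newcommand{\bW}{\bm W}
\newcommand{\bG}{\bm G}
\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}
\newcommand{\bI}{\bm I}
\newcommand{\bxi}{\bm\xi}
\newcommand{\ybar}{\bar{\bm y}}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}
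\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}

\title{A Counting Proof of the Nonparanormal Mar\v{c}enko--Pastur Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the nonparanormal Mar\v{c}enko--Pastur law of
Karamikabir and Arashi: under a Gaussian copula, the empirical spectral
distribution of the normal-scores covariance converges almost surely to the
generalized Mar\v{c}enko--Pastur law of the latent correlation matrix,
whatever the marginals. The passage from ranks to Gaussian data rests on one
observation. The number of latent observations that cross a given level when
they are replaced by their scores is the absolute deviation of a binomial
variable from its mode. The fourth moment of the binomial distribution then
controls the whole error, with no linearization, truncation, estimate for
order statistics, or concentration inequality. No bound on the eigenvalues of
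the latent correlation is needed. The same count, with a symmetry argument,
also gives a short proof of the operator-norm comparison in the revised
version of their paper.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the dimension $p$ is proportional to the sample size $n$, the
eigenvalues of a sample covariance matrix are more dispersed than those of
the population matrix $\bSigma$. The Mar\v{c}enko--Pastur law \cite{MP,Sil}
describes this distortion. For Gaussian data, if $p/n\to\gamma$ and the
empirical spectral distribution (ESD) of $\bSigma$ tends to $H$, then the
sample ESD tends to a law $F_\gamma$ whose Stieltjes transform solves
\begin{equation}\label{eq:MP}
 m_F(z)=\int\frac{dH(\tau)}{\tau\bigl(1-\gamma-\gamma z\,m_F(z)\bigr)-z},
 \qquad z\in\CC^+ .
\end{equation}
Nonlinear shrinkage \cite{LW} uses this equation to correct the sample
eigenvalues.

Karamikabir and Arashi \cite{KA1} proposed to apply that correction in the
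nonparanormal model, where a Gaussian vector is seen only through unknown
increasing transformations of its coordinates. They replace the data by their
normal scores. Their main theorem \cite[Theorem~3.4]{KA1} states that the ESD
of the resulting covariance $\Sn$ still converges almost surely to
$F_\gamma$. That theorem is the subject of this note.

\subsection{The problem: dependent ranks and unbounded scores}

The sample covariance $\So$ of the latent Gaussian data is covered by the
classical law, so the content of the theorem is the comparison of $\Sn$ with
$\So$. There are two obstacles. Each score depends on an entire column of the
data, and the score function $\Phi^{-1}$ blows up, with its derivative, at
$0$ and $1$. We know of three earlier treatments of this comparison.

The proof in \cite{KA1} aims at $\normop{\Sn-\So}\to0$ in probability. It uses
the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, Gaussian quantile bounds, a
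H\'ajek projection, a matrix deviation inequality and the Bai--Yin law.
However, as its authors show in the revised version \cite{KA2}, this norm
tends to $\gamma$.

The revision compares $\Sn$ with the \emph{centered} latent covariance. It
splits the error into two matrices. One contains the extreme ranks and the
second-order terms and is handled by a bound for normal order statistics. The
other is linear in the empirical distribution functions and is bounded in the
fourth Schatten norm. The spectral law is stated there in probability only
\cite[Theorem~3.1, Corollary~3.2]{KA2}.

Finally, Zhao \cite[Lemma~3.1]{Zhao} bounds the Euclidean error of each score
column, for a different purpose. The almost-sure law can be deduced from that
lemma by a standard perturbation inequality, and this is the most direct
earlier route that we know. The lemma combines the rearrangement inequality,
a theorem of Bobkov and Ledoux \cite{BL} on Gaussian empirical measures, a
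comparison of the score grid with $N(0,1)$, and Gaussian concentration.

\subsection{Why counting is enough}

The estimates in \cite{KA2,Zhao} are much finer than the spectral law
requires. The squared error of a column has order $\log\log n$, while $o(n)$
is all that the ESD needs. We can therefore avoid asking how far a given
observation moves when it is replaced by its score, which is a delicate
question in the tails. We ask instead how many observations cross a given
level $t$. Since scoring preserves order, the answer is exactly
\[
 \bigl|\,B_t-\lfloor (n+1)\Phi(t)\rfloor\,\bigr|,
 \qquad B_t\sim\mathrm{Bin}\bigl(n,\Phi(t)\bigr).
\]
The function $\Phi^{-1}$ no longer appears, and one moment bound treats all
levels at once.

\subsection{Contributions}

Theorem~\ref{thm:main} is the theorem of \cite{KA1}, with almost-sure
convergence and under weaker assumptions on $\bSigma$. All the work on ranks
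is in Lemma~\ref{lem:count}, which we prove from the binomial fourth moment.
We quote two classical results, neither of which involves ranks: the
Mar\v{c}enko--Pastur law for Gaussian data and the Hoffman--Wielandt
inequality, in its singular-value form. The original proof also relies on
this law and on a form of this inequality.

Theorem~\ref{thm:op} is a supplement and is not used for
Theorem~\ref{thm:main}. It recovers the operator-norm statements
\cite[Theorem~3.1(i),(iii)]{KA2} from the same count, without splitting or
linearizing the error matrix.

\subsection{Related work and organization}

Spectral limits for rank correlation matrices with independent coordinates
are due to Bai and Zhou \cite{BZ} for Spearman's $\rho$ and to Bandeira,
Lodhia and Rigollet \cite{BLR} for Kendall's $\tau$. Our overall plan, which
is to compare the data matrices in Frobenius norm, is the one used by Wu and
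Wang \cite[Theorem~2]{WW} for Spearman's matrix under dependence; see also
\cite{BBES}. There the score function is linear and the DKW inequality
suffices.

The mean-square closeness of rank scores to their independent counterparts
goes back to H\'ajek \cite[Ch.~V]{HS}. Writing a one-dimensional matching
cost as an integral over levels, and bounding binomial moments under the
integral, are standard in the study of empirical Wasserstein distances
\cite{dBGM,BL}. Lemma~\ref{lem:count} applies this technique directly to the
score grid. Its bound is weaker than Zhao's, and its merit is its proof. In
Theorem~\ref{thm:op}, the centering, the fourth Schatten norm and the use of
a Gebelein--Lancaster inequality \cite{Geb,Lan} come from \cite{KA2}. Our
change is to apply that inequality to whole columns.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:theory} contains
the proofs, and Section~\ref{sec:discussion} discusses their scope.

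\paragraph{Notation.}
We write $\normF{\cdot}$, $\normop{\cdot}$ and $\|\cdot\|$ for the Frobenius,
operator and Euclidean norms, and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$ for a random
variable $X$. A symmetric $p\times p$ matrix $\bm A$ has eigenvalues
$\lambda_1(\bm A)\ge\dots\ge\lambda_p(\bm A)$ and ESD
$F^{\bm A}=p^{-1}\sum_k\delta_{\lambda_k(\bm A)}$. The Stieltjes transform of
$\mu$ is $\int(\lambda-z)^{-1}d\mu(\lambda)$, weak convergence is denoted by
$\Rightarrow$, and $\Phi$ is the standard normal distribution function.

\section{The Normal-Scores Covariance}\label{sec:model}

\begin{definition}[Normal scores]
Let $\bxi\in\R^n$ have distinct coordinates, with ranks
$R_i=\#\{k:\xi_k\le\xi_i\}$. Its vector of normal scores $\zh(\bxi)$ has
coordinates
\[
 \widehat z_i=\Phi^{-1}\Bigl(\frac{R_i}{n+1}\Bigr),\qquad i=1,\dots,n .
\]
For a data matrix $(x_{ij})\in\R^{n\times p}$, let $\Zh$ be obtained by
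applying $\zh$ to each column, and put $\Sn=n^{-1}\Zh^\top\Zh$.
\end{definition}

\subsection{Assumptions}

The dimension $p$, the matrix $\bSigma$ and the marginals may depend on $n$.
The samples for different $n$ are defined on one probability space, with
arbitrary dependence between them.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=(A\arabic*),leftmargin=3em]
\item\label{A1} \emph{(Nonparanormal data \cite{LLW}.)} We observe
$x_{ij}=f_j(y_{ij})$, where each $f_j$ is strictly increasing, the rows of
$\bY=(y_{ij})\in\R^{n\times p}$ are independent $N(\bm0,\bSigma)$ vectors,
and $\bSigma$ has unit diagonal.
\item\label{A2} $F^{\bSigma}\Rightarrow H$ for a probability measure $H$ on
$[0,\infty)$.
\item\label{A3} $p/n\to\gamma\in(0,\infty)$.
\end{enumerate}
In \cite{KA1} the spectrum of $\bSigma$ is also required to stay away from
$0$ and $\infty$. The further assumption (A4) made there is a consequence of
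\ref{A1}.

\begin{remark}[The marginals drop out]\label{rem:inv}
Each column $\bY_j$ of $\bY$ has law $N(\bm0,\bI_n)$, so almost surely it has
no ties. Since $f_j$ preserves ranks, the $j$th column of $\Zh$ is
$\zh(\bY_j)$. Thus, for every $n$, the matrix $\Sn$ is a function of $\bY$
alone. We compare it with $\So=n^{-1}\bY^\top\bY$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

We begin with the two quoted results and the counting lemma. The spectral law
and the operator-norm comparison follow in separate subsections.

\subsection{Required lemmas}

\begin{lemma}[Silverstein {\cite[Theorem~1.1]{Sil}}, Gaussian case]
\label{lem:sil}
For each $n$, let $\bW\in\R^{n\times p}$ have independent $N(0,1)$ entries
and let $\bSigma$ be nonrandom and positive semidefinite. Under \ref{A2} and
\ref{A3}, the ESD of $n^{-1}\bSigma^{1/2}\bW^\top\bW\bSigma^{1/2}$ converges
weakly, almost surely, to a nonrandom probability measure $F_\gamma$. For
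each $z\in\CC^+$, its Stieltjes transform $m_F(z)$ is the unique solution of
\eqref{eq:MP} with $\gamma m_F(z)-(1-\gamma)/z\in\CC^+$.
\end{lemma}

\begin{lemma}[Hoffman--Wielandt inequality for singular values \cite{Mir}]
\label{lem:hw}
For $\bm A,\bm B\in\R^{n\times p}$,
\[
 \sum_{k=1}^p\Bigl(\lambda_k(\bm A^\top\bm A)^{1/2}
 -\lambda_k(\bm B^\top\bm B)^{1/2}\Bigr)^2\le\normF{\bm A-\bm B}^2 .
\]
\end{lemma}

The third lemma bounds the error of a single column.

\begin{lemma}[Counting lemma]\label{lem:count}
Let $\bxi\sim N(\bm0,\bI_n)$ and $D_n=\|\zh(\bxi)-\bxi\|^2$. Then
$\|D_n\|_{L^4}\le32\pi\sqrt n$.
\end{lemma}

\begin{proof}
Say that the index $i$ \emph{crosses} the level $t$ if exactly one of $\xi_i$
and $\widehat z_i$ is at most $t$. Let $N(s,t)$ be the number of indices that
cross both $s$ and $t$. The levels crossed by $i$ form an interval of length
$|\widehat z_i-\xi_i|$, so
\begin{equation}\label{eq:area}
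 D_n=\iint_{\R^2}N(s,t)\,ds\,dt .
\end{equation}

Fix $t$ and put $u=\Phi(t)$, $B_t=\#\{i:\xi_i\le t\}\sim\mathrm{Bin}(n,u)$
and $b_t=\lfloor(n+1)u\rfloor\in\{0,\dots,n\}$. Then
\begin{equation}\label{eq:nested}
 \xi_i\le t\iff R_i\le B_t,
 \qquad\qquad
 \widehat z_i\le t\iff R_i\le b_t .
\end{equation}
The ranks are a permutation of $1,\dots,n$, and hence $N(t,t)=|B_t-b_t|$.

Let $q=\min(u,1-u)\le\frac12e^{-t^2/2}$ and
$v=u(1-u)\le\min(q,\frac14)$. The binomial fourth moment is
\[
 \E(B_t-nu)^4=nv\{1+3(n-2)v\}\le2n^2q .
\]
Also $|b_t-nu|\le1$, and if $(n+1)q<1$, then $b_t$ is $0$ or $n$ and
$|b_t-nu|=nq$. So in all cases $(b_t-nu)^4\le(n+1)q\le2n^2q$. Therefore
$\|N(t,t)\|_{L^4}\le2(2n^2q)^{1/4}\le2\sqrt n\,e^{-t^2/8}$. Since $N(s,t)$ is
at most both $N(s,s)$ and $N(t,t)$,
\begin{equation}\label{eq:dom}
 \|N(s,t)\|_{L^4}\le2\sqrt n\,\min\bigl(e^{-s^2/8},e^{-t^2/8}\bigr)
 \le2\sqrt n\,e^{-(s^2+t^2)/16}.
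\end{equation}
The right side has integral $32\pi\sqrt n$, so Minkowski's integral
inequality applied to \eqref{eq:area} proves the lemma.
\end{proof}

\subsection{Theorem 1: the almost-sure spectral limit}

\begin{theorem}[Nonparanormal Mar\v{c}enko--Pastur law]\label{thm:main}
Under \ref{A1}--\ref{A3}, with probability one,
\[
 F^{\Sn}\Rightarrow F_\gamma
 \qquad\text{and}\qquad
 \frac1p\tr(\Sn-z\bI_p)^{-1}\to m_F(z)\quad\text{for all }z\in\CC^+ ,
\]
where $F_\gamma$ is the law in Lemma~\ref{lem:sil}. The limit does not depend
on the transformations $f_j$.
\end{theorem}

\begin{proof}
Let $\Delta_n=(np)^{-1}\normF{\Zh-\bY}^2$. By Remark~\ref{rem:inv}, $\Delta_n$
is an average of $p$ variables, each distributed as $D_n/n$. Whatever their
dependence, the triangle inequality and Lemma~\ref{lem:count} give
$\|\Delta_n\|_{L^4}\le32\pi/\sqrt n$. Thus $\E\sum_n\Delta_n^4<\infty$, and
$\Delta_n\to0$ almost surely.

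By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hw}, every bounded
$1$-Lipschitz function $h$ satisfies
\begin{equation}\label{eq:transfer}
 \Bigl|\int h(\sqrt\lambda)\,dF^{\Sn}-\int h(\sqrt\lambda)\,dF^{\So}\Bigr|
 \le\frac1p\sum_{k=1}^p
 \bigl|\lambda_k(\Sn)^{1/2}-\lambda_k(\So)^{1/2}\bigr|
 \le\Delta_n^{1/2}.
\end{equation}
Write $\bY=\bW\bSigma^{1/2}$ with $\bW$ standard Gaussian, enlarging the
probability space if $\bSigma$ is singular. Lemma~\ref{lem:sil} gives
$F^{\So}\Rightarrow F_\gamma$ almost surely. Bounded Lipschitz functions
determine weak convergence, and $\lambda\mapsto\sqrt\lambda$ is a
homeomorphism of $[0,\infty)$. Hence \eqref{eq:transfer} yields
$F^{\Sn}\Rightarrow F_\gamma$ almost surely. On the same event the Stieltjes
transforms converge, because $\lambda\mapsto(\lambda-z)^{-1}$ is bounded and
continuous. Finally, $F_\gamma$ is determined by $\gamma$ and $H$.
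\end{proof}

\subsection{Theorem 2: comparison in operator norm}

The proof of the main theorem is complete. Individual eigenvalues, such as
the outliers of a spiked model, call for a comparison in operator norm, which
we now derive from the same count. Let $\ybar\in\R^p$ be the mean of the rows
of $\bY$.

\begin{theorem}[Centered comparison; {\cite[Theorem~3.1(i),(iii)]{KA2}}]
\label{thm:op}
Assume \ref{A1}, $p=O(n)$ and $\normop{\bSigma}=O(1)$. Then
$\normop{\Sn-(\So-\ybar\ybar^\top)}\to0$ in probability. If \ref{A3} also
holds, then $\normop{\Sn-\So}\to\gamma$ in probability.
\end{theorem}

\begin{remark}[Normalization]
In \cite{KA2} the centered covariance has divisor $n-1$, and $\Sn$ is divided
by the constant $v_n=\|\zh(\bxi)\|^2/n$. The triangle inequality in $L^2$
gives $|v_n^{1/2}-1|\le(\E D_n/n)^{1/2}\to0$, so these conventions affect
neither theorem.
\end{remark}

We use two more standard facts. First, a standard Gaussian $n\times p$ matrix
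satisfies $\E\normop{\bW}\le\sqrt n+\sqrt p$ \cite[Theorem~7.3.1]{Ver}.
Second, let $\bxi,\bxi'$ be jointly Gaussian $N(\bm0,\bI_n)$ vectors with
cross-covariance $\rho\bI_n$, and let $h=\sum_{r\ge0}h_r$ be the Hermite
expansion, by degree, of a function with $\E h(\bxi)^2<\infty$. Mehler's
formula \cite[Ch.~4]{Jan} states that
$\E h(\bxi)h(\bxi')=\sum_r\rho^r\,\E h_r(\bxi)^2$. If $h$ is even, the odd
terms vanish, and so
\begin{equation}\label{eq:mehler}
 \E h(\bxi)h(\bxi')\le\{\E h(\bxi)\}^2+\rho^2\,\E h(\bxi)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
\emph{Stage A: $\E D_n^2=o(n)$.}
Fix $s<t$. By \eqref{eq:nested}, an index that crosses both levels satisfies
$b_t<R_i\le B_s$ or $B_t<R_i\le b_s$. Since $\Phi(s)<\Phi(t)$, the law of
large numbers gives
\[
 \Prob\{N(s,t)>0\}\le\Prob(B_s>b_t)+\Prob(B_t<b_s)\to0 .
\]
By Cauchy--Schwarz,
$\|N(s,t)\|_{L^2}\le\|N(s,t)\|_{L^4}\,\Prob\{N(s,t)>0\}^{1/4}$, which is
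$o(\sqrt n)$ by \eqref{eq:dom}. The same holds for $s>t$ by symmetry. Now
\eqref{eq:area}, Minkowski's inequality and dominated convergence, with the
bound \eqref{eq:dom}, give $\|D_n\|_{L^2}=o(\sqrt n)$.

\medskip\noindent\emph{Stage B: the error matrix.}
Let $\bP=\bI_n-n^{-1}\bm1\bm1^\top$ and $\bm g(\bxi)=\bP\{\zh(\bxi)-\bxi\}$,
so that $\|\bm g(\bxi)\|^2\le D_n$. The map $\bm g$ commutes with
permutations of the coordinates. It is also odd, because changing the sign of
$\bxi$ reverses the ranks and $\Phi^{-1}(1-u)=-\Phi^{-1}(u)$. Hence
$\bM=\bm g(\bxi)\bm g(\bxi)^\top$ is an even function of $\bxi$. Its mean
commutes with all permutation matrices and annihilates $\bm1$, so it is a
multiple of $\bP$. Taking traces gives
$\E\bM=(n-1)^{-1}\E\|\bm g(\bxi)\|^2\,\bP$, and thus
\[
 \normF{\E\bM}^2\le\frac{\E D_n^2}{n-1},
 \qquad
 \E\normF{\bM}^2=\E\|\bm g(\bxi)\|^4\le\E D_n^2 .
\]
The columns $\bY_j,\bY_k$ have cross-covariance $\Sigma_{jk}\bI_n$. Applying
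\eqref{eq:mehler} to each entry of $\bM$ and summing over the entries, we get
\[
 \E\langle\bm g(\bY_j),\bm g(\bY_k)\rangle^2
 \le\Bigl(\frac1{n-1}+\Sigma_{jk}^2\Bigr)\E D_n^2,
 \qquad 1\le j,k\le p .
\]
The matrix $\bG=\bP(\Zh-\bY)$ has columns $\bm g(\bY_j)$. By Stage~A,
\begin{equation}\label{eq:schatten}
 \E\normop{\bG}^4\le\E\normF{\bG^\top\bG}^2
 \le\Bigl(\frac{p^2}{n-1}+\tr\bSigma^2\Bigr)\E D_n^2=o(n^2).
\end{equation}

\medskip\noindent\emph{Stage C: the covariance matrices.}
The scores in each column sum to zero, so $\Zh=\bP\bY+\bG$. Moreover
$n^{-1}\bY^\top\bP\bY=\So-\ybar\ybar^\top$ and
$\normop{\bY}\le\normop{\bW}\normop{\bSigma}^{1/2}=O_{\Prob}(\sqrt n)$. With
\eqref{eq:schatten}, this gives
\[
 \normop{\Sn-(\So-\ybar\ybar^\top)}
 \le\frac1n\normop{\bG}\bigl(2\normop{\bY}+\normop{\bG}\bigr)=o_{\Prob}(1).
\]
For the second claim, $\ybar\sim N(\bm0,\bSigma/n)$, so
$\normop{\ybar\ybar^\top}=\|\ybar\|^2$ has mean $p/n\to\gamma$ and variance
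$2n^{-2}\tr\bSigma^2\to0$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The nonparanormal Mar\v{c}enko--Pastur law reduces to its Gaussian
counterpart through the identity $N(t,t)=|B_t-b_t|$ and one binomial moment.
The convergence $\Delta_n\to0$ and the comparison \eqref{eq:transfer} use only
that each column of $\bY$ is a standard normal sample. They therefore hold
for any copula and any growth of $p$. In Theorem~\ref{thm:main}, joint
normality and proportional growth serve only to identify the limit of
$F^{\So}$.

The count as used here does not give the sharp order $\log\log n$ of the
column error \cite{Zhao}, nor the corresponding Frobenius rate in
\cite[Theorem~3.1(ii)]{KA2}. That rate enters the analysis of the shrinkage
estimator in \cite{KA2}, which we have not revisited. Neither the spectral
law nor the operator-norm comparison needs it.

\end{document}
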